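\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbf M}
\newcommand{\bx}{\mathbf x}
\newcommand{\bt}{\mathbf t}
\newcommand{\bp}{\mathbf p}
\newcommand{\one}{\mathbf 1}
\newcommand{\diff}{\mathop{}\!\mathrm d}
\allowdisplaybreaks

\title{A classification of Mecke-type identities\\ with a regular rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Mecke identities of the Poisson, gamma and Dirichlet--Ferguson measures, one adds an atom of mass $t$ and multiplies the old measure by a factor $a(t)$, equal to $1$ or $1-t$. We find all such identities for finite random measures on a standard Borel space, together with all their solutions. We assume that the atom is located according to a fixed diffuse law, that $t$ has full support in an open interval, and that $a$ is continuous there. There are exactly five families. Four have unique solutions, and the fifth has a continuum of them. Only the Dirichlet family allows $a(t)<1$. Without the continuity and support assumptions, we show that every solvable identity follows from its special case in which the test function ignores the location of the atom.
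\end{abstract}

\section{Introduction and the main results}

Throughout, $\X$ is a standard Borel space and $\sigma$ is a diffuse probability measure on it. Let $\M$ be the space of finite measures on $\X$, with the $\sigma$-algebra generated by evaluations. A \emph{random measure} is a random element of $\M$; in particular it is finite. We write $\eta(x):=\eta\{x\}$. For $\eta=\sum_i s_i\delta_{x_i}$ with distinct $x_i$, we set $\eta^{[r]}:=\sum_i s_i^r\delta_{x_i}$. Test functions are measurable and non-negative.

Let $\lambda$ be a measure on $(0,\infty)$, and let $(x_i,s_i)_i$ be the points of a Poisson process with intensity $\sigma\otimes\lambda$. The measure $\sum_i s_i\delta_{x_i}$ is a.s.\ finite if $\int (1\wedge t)\diff\lambda(t)<\infty$, and a.s.\ infinite otherwise. In the first case we denote its law by $\mathcal C_\lambda$. This is the \emph{completely random measure} with L\'evy measure $\lambda$. The choices $\beta t^{-1}e^{-t}\diff t$ and $\beta t^{-1}\one_{t<1}\diff t$ give the \emph{gamma} and the \emph{Dickman} measure with parameter $\beta$.

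\paragraph{Mecke identities with a rescaling}
By a \emph{pair} $(a,\rho)$ we mean a measurable function $a\colon(0,\infty)\to(0,\infty)$ and a non-zero $\sigma$-finite measure $\rho$ on $(0,\infty)$. We always put $\diff\lambda(t):=t^{-1}\diff\rho(t)$. A random measure $\eta$ is a \emph{solution} for the pair if, for all test functions $F$,
\begin{equation}\label{M}
\E\int F(\eta,x)\diff\eta(x)=\iint\E\, F\big(a(t)\eta+t\delta_x,x\big)\diff\rho(t)\diff\sigma(x).
\end{equation}
In words: given an atom of mass $t$, the rest of $\eta$ is a copy of $a(t)\eta$.

With $a\equiv1$, this is Mecke's identity \cite{Mec}, \cite[Thm.~4.1]{LP} for the Poisson process underlying $\mathcal C_\lambda$. Dello Schiavo and Lytvynov \cite{DSL} proved that the Dirichlet--Ferguson process \cite{Fer} with intensity $\beta\sigma$ is a solution for
\begin{equation}\label{DF}
a(t)=1-t,\qquad \diff\rho(t)=\beta(1-t)^{\beta-1}\diff t,\qquad 0<t<1.
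\end{equation}
They also showed that, for this pair, it is the only random measure satisfying the weaker identity
\begin{equation}\label{M0}
\E\big[\eta\X\;G(\eta)\big]=\iint\E\, G\big(a(t)\eta+t\delta_x\big)\diff\rho(t)\diff\sigma(x)
\end{equation}
for all test functions $G$.

For a random probability measure the factor $1-t$ is forced. In \cite{DSL}, however, total mass one is a conclusion and not a hypothesis. It is therefore natural to treat the factor itself as an unknown. \emph{Which factors $a$ can occur in a Mecke identity, and which random measures do they describe?}

\paragraph{Main results}
Call a pair \emph{regular} if there is an open interval $J\subseteq(0,\infty)$ such that $\rho$ is concentrated on $J$, $\rho$ charges every non-empty open subinterval of $J$, and $a$ is continuous on $J$. No differentiability, monotonicity, density or moment is assumed. The values of $a$ outside $J$ play no role.

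\begin{theorem}[Classification]\label{t:class}
A regular pair admits a solution of \eqref{M} if and only if, on $J$, it has one of the following five forms. Here $\beta,\theta,\gamma,T>0$, $\nu$ is a gamma measure with parameter $\beta$, and $\Gamma_r$ is an independent gamma variable with shape $r$ and scale $1$, with $\Gamma_0:=0$.
\begin{enumerate}[label={\rm(\Roman*)}]
\item \emph{Completely random.} $a\equiv1$ and $\int(1\wedge t)\diff\lambda(t)<\infty$. The solution has law $\mathcal C_\lambda$.

\item \emph{Dirichlet.} $J=(0,T)$, $\beta\le\theta$, and
\[
a(t)=\big(1-(t/T)^\gamma\big)^{1/\gamma},\qquad \diff\rho(t)=\beta\gamma\big(1-(t/T)^\gamma\big)^{\theta-1}\diff t .
\]
The solution is $T\big(\nu/(\nu\X+\Gamma_{\theta-\beta})\big)^{[1/\gamma]}$.

\item \emph{Inverted Dirichlet.} $J=(0,\infty)$ and
\[
a(t)=\big(1+(t/T)^\gamma\big)^{1/\gamma},\qquad \diff\rho(t)=\beta\gamma\big(1+(t/T)^\gamma\big)^{-\theta}\diff t .
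\]
The solution is $T(\nu/\Gamma_\theta)^{[1/\gamma]}$.

\item \emph{Pareto--Dickman.} $J=(0,\infty)$ and
\[
a(t)=\max(1,t/T),\qquad \diff\rho(t)=\beta\max(1,t/T)^{-\theta}\diff t .
\]
The solution is $TZ\xi$, where $\xi$ is a Dickman measure with parameter $\beta$, and $Z$ is independent of $\xi$ with $\Pp(Z>z)=z^{-\theta}$ for $z\ge1$.

\item \emph{Mixed semistable.} $J=(0,\infty)$, $a\equiv q>1$, $\lambda(1,\infty)<\infty$, and there is $\alpha\in(0,1)$ with $\lambda(qB)=q^{-\alpha}\lambda(B)$ for all Borel sets $B$. The laws of the solutions are exactly the mixtures $\E\,\mathcal C_{W\lambda}$, where $W\geq 0$ satisfies
\begin{equation}\label{W}
\E\big[Wg(W)\big]=\E\, g(q^\alpha W)\qquad\text{for all test functions } g.
\end{equation}
\end{enumerate}
In {\rm(I)--(IV)} the solution is unique in law. In {\rm(V)} there is a continuum of distinct laws.
\end{theorem}

The Dirichlet--Ferguson process is the boundary case $\beta=\theta$ of (II), with $\gamma=T=1$. Our second result shows that the passage from \eqref{M0} to \eqref{M} is not special to it, and requires neither regularity nor uniqueness.

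\begin{theorem}[The weak identity suffices]\label{t:weak}
Let $(a,\rho)$ be any pair for which \eqref{M} has a solution. Then every random measure satisfying \eqref{M0} satisfies \eqref{M}.
\end{theorem}

\begin{remark}[Earlier characterizations]
The closest result is due to Last \cite{Las}. He fixes $a(t)=1-t$, lets $\rho$ be an unknown probability measure, and shows that \eqref{M} forces \eqref{DF}. His theorem also covers non-diffuse $\sigma$ and, like \cite{DSL}, more general spaces; we treat neither. The deletion characterizations of McCloskey \cite{McC}, Pitman \cite{Pit}, and Gnedin, Haulk and Pitman \cite{GHP} concern a size-biased pick from a sequence of frequencies. The last two allow the law of the remainder to change, but all three renormalize it by the prescribed factor $1-t$. To our knowledge the problem with an unknown factor has not been considered. Randomly scaled completely random measures, as in (III) and (IV), are familiar objects; see e.g.\ \cite{JOT}. The point of Theorem~\ref{t:class} is that the list is complete.
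\end{remark}

\begin{remark}
For the pair \eqref{DF}, the two theorems give back the characterization in \cite{DSL} on standard Borel spaces. The solvability hypothesis in Theorem~\ref{t:weak} is needed. Indeed, if $a(t)=1-t$ and $\rho$ is any probability measure on $(0,1)$, then stick-breaking as in \cite{Set}, with i.i.d.\ sticks of law $\rho$, produces a solution of \eqref{M0}.
\end{remark}

\paragraph{Plan of the work}
Two atoms can be deleted in either order. In \S\ref{s:prel} we turn this into a symmetry of the pair, in the spirit of \cite{Pit}, and solve the resulting functional equation. The theorems are proved in \S\ref{s:proofs}. In \S\ref{s:ex} we show that neither continuity nor full support can be omitted from Theorem~\ref{t:class}.

\section{Preliminaries}\label{s:prel}

\paragraph{Deleting several atoms}
Fix a pair $(a,\rho)$. For $\bt\in(0,\infty)^n$ put
\[
A_0:=1,\qquad A_k:=a(t_1)\cdots a(t_k),\qquad p_k:=A_{k-1}t_k .
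\]
For an atom $x$ of $\eta$, let $D_x\eta:=(\eta-\eta(x)\delta_x)/a(\eta(x))$. Sums $\sum_\bx$ run over $n$-tuples of distinct atoms of $\eta$. Given a measurable $w\colon\M\times\X\to[0,\infty)$ that vanishes when $\eta(x)=0$, set
\[
w_n(\eta,\bx):=\prod_{k=1}^n w\big(D_{x_{k-1}}\cdots D_{x_1}\eta,\,x_k\big).
\]
The weight $w$ will be needed only for Theorem~\ref{t:weak}.

\begin{lemma}\label{l:iter}
Suppose that \eqref{M} holds with $w(\eta,x)\diff\eta(x)$ in place of $\diff\eta(x)$. Then, for all $n\geq1$ and all test functions $F$,
\begin{equation}\label{Mn}
\E\sum_\bx w_n(\eta,\bx)F(\eta,\bx)=\iint\E\, F\Big(A_n\eta+\sum_{k=1}^np_k\delta_{x_k},\,\bx\Big)\diff\lambda^{\otimes n}(\bt)\diff\sigma^{\otimes n}(\bx).
\end{equation}
Every solution of \eqref{M} is purely atomic and satisfies \eqref{Mn} with $w_n=1$. Conversely, a purely atomic $\eta$ satisfying \eqref{Mn} with $n=1$ and $w_1=1$ is a solution.
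\end{lemma}

\begin{proof}
For fixed $\eta$ and $\sigma$-a.e.\ $x$ we have $\eta(x)=0$. Then $\eta':=a(t)\eta+t\delta_x$ satisfies $\eta'(x)=t$ and $D_x\eta'=\eta$. Dividing or multiplying the test function by $\eta(x)$ therefore gives the case $n=1$ and the converse. For the induction step, apply the case $n=1$ to the function
\[
(\eta,x_1)\longmapsto\sum_{x_2,\dots,x_n}w_{n-1}(D_{x_1}\eta,x_2,\dots,x_n)\,F(\eta,\bx),
\]
where the sum is over distinct atoms of $D_{x_1}\eta$, and then use the induction hypothesis. Finally, $F(\eta,x)=\one\{\eta(x)=0\}$ in \eqref{M} shows that solutions are purely atomic.
\end{proof}

\begin{lemma}\label{l:sym}
If \eqref{M} has a solution, then the image of $\lambda^{\otimes n}$ under $\bt\mapsto(p_1,\dots,p_n,A_n)$ is invariant under permutations of the first $n$ coordinates.
\end{lemma}

\begin{proof}
The map $\bt\mapsto\bp$ is a bi-measurable bijection of $(0,\infty)^n$. Hence the image $S_n$ of $\lambda^{\otimes n}$ under it is $\sigma$-finite, and $A_n$ is a function $A(\bp)$. Let $\eta$ be a solution and $\ell(z):=\E e^{-z\,\eta\X}$. Since $\E[\eta\X]=\rho(0,\infty)>0$, the function $\ell$ is strictly decreasing. In \eqref{Mn} take
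\[
F(\eta,\bx)=\varphi\big(\eta(x_1),\dots,\eta(x_n)\big)\exp\big(-r\,\eta(\X\setminus\{x_1,\dots,x_n\})\big),\qquad r\in\{0,1\}.
\]
The left-hand side is unchanged when the arguments of $\varphi$ are permuted. So both $S_n$ and $\ell(A(\bp))\diff S_n(\bp)$ are symmetric, and $A$ is symmetric $S_n$-a.e.
\end{proof}

From now on, $N_\varepsilon$ denotes the number of atoms of $\eta$ with mass greater than $\varepsilon$. It is finite for $\varepsilon>0$.

\begin{lemma}\label{l:fin}
Suppose that \eqref{M} has a solution.
\begin{enumerate}[label={\rm(\alph*)}]
\item $\lambda\{t: t/a(t)>\varepsilon\}<\infty$ for every $\varepsilon>0$.
\item Unless $a=1$ $\lambda$-a.e., the measure $\lambda$ is infinite and charges $(0,\varepsilon)$ for every $\varepsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $n$ with $\Pp(N_\varepsilon<n)>0$, and split $\X$ into $n$ sets of positive $\sigma$-measure. For one of them, say $B$, the probability $c$ that $B$ contains no atom of mass greater than $\varepsilon$ is positive. At most one atom in $B$ is strictly heavier than all the other atoms in $B$. Counting such atoms by \eqref{Mn} gives
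\[
1\ge c\;\sigma B\;\lambda\{t:t/a(t)>\varepsilon\}.
\]

(b) Suppose that $\lambda$ is finite, and let $t_1,t_2$ be independent with law proportional to $\lambda$. By Lemma~\ref{l:sym}, $\log a(t_1)+\log t_2$ has the law of $\log t_2$. So the characteristic function of $\log a(t_1)$ equals $1$ near the origin, and $a=1$ a.e.

If $\lambda(0,\varepsilon)=0$, then the total number $N_0$ of atoms is a.s.\ finite. By \eqref{Mn}, $(k+1)\Pp(N_0=k+1)=\lambda(0,\infty)\Pp(N_0=k)$ for all $k\geq0$. Hence $\lambda$ is finite, and the previous argument applies.
\end{proof}

The next lemma is a version, with no integrability assumed at the origin, of the characterization of Beta sticks in \cite{McC,Las}.

\begin{lemma}\label{l:beta}
Let $\kappa\neq0$ be a measure on $(0,1)$ with $L(\delta):=\kappa\{s:s>\delta\}<\infty$ for all $\delta>0$. If the image of $\kappa\otimes\kappa$ under $(s,t)\mapsto(p_1,p_2):=(s,(1-s)t)$ is symmetric, then $\diff\kappa(s)=\beta s^{-1}(1-s)^{\theta-1}\diff s$ for some $\beta,\theta>0$.
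\end{lemma}

\begin{proof}
We first show that $\int s\diff\kappa(s)<\infty$, and for this we may assume $L(0+)=\infty$. Choose $c\in(0,1)$ and a continuous $\chi\ge0$ with compact support in $(c,1)$ and $\int\chi\diff\kappa=1$. Symmetry, tested on $\chi(p_1)\one\{p_2>\delta\}$, gives
\[
L\Big(\frac{\delta}{1-c}\Big)\ge\int\chi(s)L\Big(\frac\delta{1-s}\Big)\diff\kappa(s)=\int_{s>\delta}\int\chi\big((1-s)t\big)\diff\kappa(t)\diff\kappa(s).
\]
The inner integral is bounded and tends to $1$ as $s\to0$, so the right-hand side is asymptotic to $L(\delta)$. Thus $L(\delta)\le(1-c)^{-1/2}L(\delta/(1-c))$ for small $\delta$. It follows that $L(\delta)=O(\delta^{-1/2})$, which proves the claim.

Put $m_j:=\int s(1-s)^j\diff\kappa(s)\in(0,\infty)$ for $j\ge0$. Since $1-p_1-p_2=(1-s)(1-t)$, testing on $p_1^2p_2(1-p_1-p_2)^j$ gives
\[
(m_{j+1}-m_{j+2})\,m_j=m_{j+2}\,(m_j-m_{j+1}).
\]
Dividing by $m_jm_{j+1}m_{j+2}$ shows that the positive, strictly increasing sequence $1/m_j$ is arithmetic. So $m_j=\beta/(\theta+j)$ with $\beta,\theta>0$. These moments determine the finite measure $s\diff\kappa(s)$.
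\end{proof}

\paragraph{A functional equation}
Let $I=\R$ or $I=(-\infty,\tau)$, and let $h\colon I\to\R$ be continuous. Put $\Omega:=\{(u,v):u\in I,\ v-h(u)\in I\}$. We call $h$ \emph{commutative} if $\Omega$ is symmetric and
\begin{equation}\label{FE}
h(u)+h\big(v-h(u)\big)=h(v)+h\big(u-h(v)\big),\qquad(u,v)\in\Omega.
\end{equation}
Equivalently, the maps
\[
f_u(z):=z+h(u-z),\qquad u\in\R,
\]
defined for $u-z\in I$, satisfy $f_u\circ f_v=f_v\circ f_u$, domains included. Note that
\begin{equation}\label{cov}
f_{u+y}(z+y)=f_u(z)+y .
\end{equation}

Equation \eqref{FE} is an instance of the permutability equation, whose strictly monotone solutions are classically treated by conjugating to translations \cite{Acz}. Step~3 below follows that idea. Here monotonicity is not given, and some solutions are not strictly monotone. Similar functions arise, under smoothness assumptions, for additive-noise models that hold in both directions \cite{ZH}.

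\begin{proposition}\label{p:FE}
Let $h$ be commutative.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $I=\R$, then $h$ is constant, or there are $\tau\in\R$ and $\gamma\ne0$ such that $h(u)$ is one of
\[
\max(0,u-\tau),\qquad\min(0,u-\tau),\qquad\gamma^{-1}\log\big(1+e^{\gamma(u-\tau)}\big).
\]
\item If $I=(-\infty,\tau)$, then $h\equiv0$, or $h(u)=\gamma^{-1}\log\big(1-e^{\gamma(u-\tau)}\big)$ with $\gamma>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $h$ be non-constant, so that $R:=h(\R)$ is a non-degenerate interval. Both \eqref{FE} and the asserted list are preserved by translating the argument and by the reflection $h\mapsto-h(-\,\cdot\,)$.

\smallskip
\emph{Step 1: $h$ has a zero.} Let $O$ be the zero set. Taking $v\in O$ in \eqref{FE} gives $O-R\subseteq O$. After a reflection, $R$ contains some interval $[0,\delta]$ with $\delta>0$. Since $O$ is closed and $O\neq\R$, after a translation $O=(-\infty,0]$. The inclusion $O-R\subseteq O$ then gives $h\ge0$.

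Fix $u>0$. For $0\le v\le h(u)$, equation \eqref{FE} reads $h(u-h(v))=h(u)-h(v)$. The values $h(v)$ cover the non-degenerate interval $[0,h(h(u))]$. So the continuous function $y\mapsto y-h(y)$ is constant on a left neighbourhood of every $u>0$, hence constant on $[0,\infty)$. Thus $h(u)=\max(0,u)$.

\smallskip
\emph{Step 2: monotonicity.} Suppose now that $h$ has no zero. After a reflection, $h>0$. We claim that $h$ is injective.

Assume $h(u_0)=h(u_1)$ with $u_0<u_1$, and let $d=(u_1-u_0)/n$. By the intermediate value theorem, the set $E_d:=\{u:h(u+d)=h(u)\}$ meets $[u_0,u_1]$. By \eqref{FE}, $h(u-h(v))$ depends on $u$ only through $h(u)$, so $E_d-R\subseteq E_d$. Finite sums of elements of $R$ cover a half-line $[C,\infty)$. Hence $E_d\supseteq(-\infty,u_0-C]$ for every $n$, and $h$ equals a constant $c>0$ on that half-line. Taking $v$ very negative in \eqref{FE} gives $h(u)=h(u-c)$ for all $u$. Then $h\equiv c$, a contradiction.

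So $h$ is strictly monotone. By \eqref{FE}, $f_v(h(u))=h(v)+h(u-h(v))$, and the right-hand side is strictly monotone in $u$ in the same direction as $h$. Therefore every $f_v$ is strictly increasing on the interval $R$. By \eqref{cov}, every $f_v$ is then strictly increasing on the whole line.

\smallskip
\emph{Step 3: linearization.} Since $f_0(z)>z$, all forward orbits of $f_0$ tend to $+\infty$. An increasing homeomorphism $[0,f_0(0)]\to[0,1]$ therefore extends to a continuous, strictly increasing $\Phi\colon\R\to\R$ with $\Phi\circ f_0=\Phi+1$. The maps $\Phi\circ f_u\circ\Phi^{-1}$ are defined on an interval unbounded above, and commute with each other and with $x\mapsto x+1$. So they extend to lifts of commuting homeomorphisms of the circle $\R/\mathbb Z$.

By the Markov--Kakutani theorem, these homeomorphisms have a common invariant probability measure. Lifting it and pulling it back by $\Phi$, we get a non-zero locally finite measure $m$ on $\R$ with $m(f_u(B))=m(B)$ for all $u$ and all Borel sets $B$. An atom of $m$ at $z$ would give atoms at all points of $z+R$, so $m$ is diffuse. Its distribution function $\Psi$, normalized by $\Psi(0)=0$, is continuous and satisfies
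\begin{equation}\label{lin}
\Psi(f_u(z))=\Psi(z)+k(u),\qquad k:=\Psi\circ h .
\end{equation}
By \eqref{lin}, $\Psi$ is constant near $z$ if and only if it is constant near one, equivalently every, point of $z+R$. The set of such $z$ is therefore closed as well as open, hence empty. So $\Psi$ is strictly increasing, and $k(\R)$ is a non-degenerate interval.

Fix $y$ and put $\psi(x):=\Psi(y+\Psi^{-1}(x))$ for $x\in\Psi(\R)$. By \eqref{cov} and \eqref{lin}, $\psi(x+k(u))=\psi(x)+k(u+y)$. Thus $\psi(x)-\psi(x')$ is unchanged when $x$ and $x'$ are both shifted by an element of $k(\R)$. It is then also unchanged under any sufficiently small common shift. Being continuous, $\psi$ is affine, that is,
\[
\Psi(z+y)=b(y)\Psi(z)+\Psi(y)
\]
for some function $b$. Exchanging $y$ and $z$ shows that $b=1+c\Psi$ for a constant $c$.

If $c=0$, then $\Psi$ is linear, and \eqref{lin} makes $h$ constant. So $c\ne0$. Then $b(z+y)=b(z)b(y)$, whence $c\Psi(z)=e^{\gamma z}-1$ with $\gamma\ne0$. Now \eqref{lin}, with $u=0$ and $z=-y$, gives $e^{\gamma h(y)}=1+ck(0)e^{\gamma y}$. This is positive for all $y$ and non-constant, so $ck(0)>0$. This proves (i).

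\smallskip
(ii) Translate so that $\tau=0$, and assume $h\not\equiv0$. Symmetry of $\Omega=\{u<0,\ v<h(u)\}$ gives $h\le0$ and
\begin{equation}\label{gal}
v<h(u)\iff u<h(v),\qquad u,v<0 .
\end{equation}
In particular, $h$ is non-increasing. If $h$ had a zero, its zero set would be $(-\infty,v]$ for some $v<0$. For $u\in(v,0)$ we would have $(v,u)\in\Omega$, and \eqref{FE} would make $v-h(u)>v$ a zero too. Hence $h<0$. By \eqref{gal} and continuity, $h(h(v))=v$. So $h$ is a decreasing homeomorphism of $(-\infty,0)$.

Consequently $f_u$ is an increasing homeomorphism from $(u,\infty)$ onto $\R$. The inverse maps commute. By \eqref{cov}, they have the form $z\mapsto z+\tilde h(u-z)$ with a continuous $\tilde h>0$ on $\R$. Since $f_0^{-1}$ has range $(0,\infty)$, the function $\tilde h$ is not constant. Part (i) now yields $f_0^{-1}(z)=\gamma^{-1}\log(e^{\gamma z}+C)$ with $\gamma,C>0$, and the range forces $C=1$. Inverting gives the claim.
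\end{proof}

\section{Proofs and a corollary}\label{s:proofs}

\begin{proof}[Proof of Theorem~\ref{t:class}]
If $a\equiv1$ on $J$, then \eqref{Mn} with $n=1$ is Mecke's identity for the point process $\sum_x\delta_{(x,\eta(x))}$. It holds exactly when this process is Poisson with intensity $\sigma\otimes\lambda$ \cite[Thm.~4.1]{LP}. This settles (I). In Steps 1--4 we assume that $a\not\equiv1$ on $J$ and that $\eta$ is a solution.

\smallskip
\emph{Step 1: the factor.} Let $I:=\log J$ and $h(u):=\log a(e^u)$, and let $\mu$ be the image of $\lambda$ under the logarithm. By Lemma~\ref{l:fin}(b), $I$ is unbounded below.

Let $S$ be the image of $\mu\otimes\mu$ under the homeomorphism $(u,v)\mapsto(u,v+h(u))$ from $I^2$ onto $\Omega$. By Lemma~\ref{l:sym}, $S$ is symmetric and \eqref{FE} holds $S$-a.e. The support of $S$ is the closure of $\Omega$, and $\Omega$ is the interior of its closure. So $\Omega$ is symmetric, and by continuity $h$ is commutative.

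By both parts of Lemma~\ref{l:fin}, $u-h(u)$ is unbounded below. In Proposition~\ref{p:FE}(i), this excludes $\min(0,u-\tau)$ and the case $\gamma<0$. Hence either $J$ and $a$ are as in (II), (III) or (IV), with $T=e^\tau$, or $J=(0,\infty)$ and $a\equiv q\ne1$.

\smallskip
\emph{Step 2: the measure in {\rm(II)} and {\rm(III)}.} Let $\kappa$ be the image of $\lambda$ under $t\mapsto s=(t/T)^\gamma$.

In (II) we have $a(t)^\gamma=1-s$. Lemmas~\ref{l:sym} and~\ref{l:fin}(a) give the hypotheses of Lemma~\ref{l:beta}. So $\diff\kappa=\beta s^{-1}(1-s)^{\theta-1}\diff s$, which is the asserted form of $\rho$. Moreover,
\[
\sum_{k\le n}(p_k/T)^\gamma=1-\prod_{k\le n}(1-s_k)<1 .
\]
By \eqref{Mn}, applied for every $n$, we get $\sum_x(\eta(x)/T)^\gamma\le1$ a.s. The mean of this sum is $\int s\diff\kappa=\beta/\theta$, so $\beta\le\theta$.

In (III) we have $a(t)^\gamma=1+s$, so $(s_1,(1+s_1)s_2)$ has a symmetric distribution under $\kappa\otimes\kappa$. Dividing both coordinates by one plus their sum preserves symmetry. It produces
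\[
\big((1-r_2)r_1,\ r_2\big),\qquad\text{where } r:=\frac{s}{1+s}=\Big(\frac{t}{Ta(t)}\Big)^\gamma .
\]
By Lemma~\ref{l:fin}(a), Lemma~\ref{l:beta} applies to the distribution of $r$. This gives $\diff\kappa=\beta s^{-1}(1+s)^{-\theta}\diff s$, as required.

\smallskip
\emph{Step 3: the measure in {\rm(IV)}.} By scaling we may take $T=1$, so that $h(u)=\max(0,u)$. By Lemma~\ref{l:fin}(a), $L(v):=\mu(v,\infty)$ is finite for all $v$. Let $B\subseteq(0,\infty)$ be Borel, and let $\varphi\geq0$ vanish on $(0,\infty)$. Symmetry of $S$ gives
\[
\int_B\int\varphi(v+u)\diff\mu(v)\diff\mu(u)=\mu B\int\varphi\diff\mu .
\]
If $\varphi$ is continuous with compact support in $(-\infty,0)$, it follows that $\int\varphi(v+u)\diff\mu(v)=\int\varphi\diff\mu$ for $\mu$-a.e.\ $u>0$, hence for all $u>0$. So $\diff\mu=\beta\diff v$ on $(-\infty,0)$ for some $\beta>0$. The choice $\varphi=\one_{\{0\}}$ then gives $\mu\{0\}=0$. Finally,
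\[
L(0)\,\mu B=S\{u\in B,\ v>u\}=S\{v\in B,\ u>v\}=\beta\int_BL(v)\diff v .
\]
With $\theta:=\beta/L(0)$ we obtain $L'=-\theta L$ on $(0,\infty)$. Thus $\diff\mu=\beta e^{-\theta v}\diff v$ there, as required.

\smallskip
\emph{Step 4: a constant factor $q\neq1$.} By Lemma~\ref{l:fin}, $L_\varepsilon:=\lambda(\varepsilon,\infty)$ is finite and tends to infinity as $\varepsilon\to0$. Symmetry of the product $\lambda\otimes\lambda(q^{-1}\,\cdot\,)$ gives $\lambda(q^{-1}\,\cdot\,)=Q\lambda$ with $Q\in(0,\infty)$. Write $Q=q^\alpha$. Since $L_t\to0$ as $t\to\infty$, we have $\alpha>0$.

The reduced Palm law of $\eta$ does not depend on the atom. This property is known to lead to mixed Poisson processes \cite{Kal}; here is the short argument. On the event $\{N_\varepsilon=n\}$, list the points $(x,\eta(x))$ with $\eta(x)>\varepsilon$ in uniformly random order. By \eqref{Mn} for one atom, the first point is independent of the others and has law $\sigma\otimes\lambda|_{(\varepsilon,\infty)}/L_\varepsilon$. By exchangeability, the points are i.i.d. So, for $g\ge0$ vanishing outside $\X\times(\delta,\infty)$ and $\varepsilon<\delta$,
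\[
\E\exp\Big(-\sum_xg(x,\eta(x))\Big)=\E\,(1-c_g/L_\varepsilon)^{N_\varepsilon},\qquad c_g:=\iint(1-e^{-g})\diff\lambda\diff\sigma .
\]
The variables $N_\varepsilon/L_\varepsilon$ have mean one, so they converge in law to some $W$ along a sequence $\varepsilon\to0$. The right-hand side then tends to $\E e^{-c_gW}$. Thus the atoms of $\eta$ form a mixed Poisson process directed by $W\sigma\otimes\lambda$. As $\eta$ is finite and not a.s.\ zero, $\int(1\wedge t)\diff\lambda<\infty$, which means $\alpha<1$. Hence $\eta$ has law $\E\,\mathcal C_{W\lambda}$.

Now consider any such mixture, with $\lambda$ as above. Mecke's identity, applied conditionally on $W$, shows that \eqref{M} is equivalent to
\[
\E[W\,G(\eta)]=\E\, G(q\eta)\qquad\text{for all }G .
\]
The law of $q\eta$ is $\E\,\mathcal C_{QW\lambda}$, and $W=\lim_{\varepsilon\to0} N_\varepsilon/L_\varepsilon$ a.s. So the last condition is equivalent to \eqref{W}, and different laws of $W$ give different laws of $\eta$. From \eqref{W} we get $\E W=1$ and $Q=\E W^2\ge1$, so $q>1$.

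For $Q>1$ the solutions of \eqref{W} are known from the lognormal moment problem; see \cite[\S9]{AGK}. Indeed, $g=\one_{\{0\}}$ shows that $W>0$ a.s. Substituting $W=Q^Y$, one sees that \eqref{W} holds if and only if $Y$ has law $Q^{-y(y+1)/2}\diff m(y)$ with $m$ a $1$-periodic measure. Multiples of the counting measures on $c+\mathbb Z$, $0\le c<1$, give a continuum of solutions. This completes (V).

\smallskip
\emph{Step 5: existence in {\rm(II)--(IV)}.} The map $\eta\mapsto T\eta^{[1/\gamma]}$ carries \eqref{Mn} for the parameters $\gamma=T=1$ into \eqref{Mn} for general parameters. Also, $\nu^{[1/\gamma]}$ is a.s.\ finite, because its total mass has finite mean. So we may take $\gamma=T=1$.

In (II), $\nu/(\nu\X+\Gamma_{\theta-\beta})$ is the restriction to $\X$ of a Dirichlet--Ferguson process on the disjoint union of $\X$ and $[0,1]$. The intensity of that process is $\beta\sigma$ on $\X$ and $(\theta-\beta)\diff x$ on $[0,1]$, with total mass $\theta$. Its identity \eqref{M}--\eqref{DF}, applied to functions of the restriction that vanish for $x\notin\X$, is the required one.

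In (III) and (IV), conditionally on $\Gamma_\theta$ or $Z$, the measure $\eta$ is completely random with L\'evy measure $\beta t^{-1}K_t\diff t$. Here $K_t=e^{-t\Gamma_\theta}$ or $K_t=\one\{Z>t\}$, respectively. By Mecke's identity, the left-hand side of \eqref{M} equals
\[
\beta\iint\E\big[K_t\,F(\eta+t\delta_x,x)\big]\diff t\diff\sigma(x).
\]
In both cases $\E K_t=a(t)^{-\theta}$. Biasing by $K_t$ turns the law of $\Gamma_\theta$ into that of $\Gamma_\theta/(1+t)$, and the law of $Z$ into that of $\max(1,t)Z$. So it turns the law of $\eta$ into that of $a(t)\eta$, which proves \eqref{M}.

\smallskip
\emph{Step 6: uniqueness in {\rm(II)--(IV)}.} By \eqref{Mn}, the pair determines all factorial moment measures of $\sum_x\delta_{(x,\eta(x))}$. It suffices to check that, for the solutions just constructed, each $N_\varepsilon$ has a finite exponential moment. Indeed, the joint laws of the counts in subsets of $\X\times(\varepsilon,\infty)$ are then determined by their moments.

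In (II), $N_\varepsilon\le(T/\varepsilon)^\gamma$. In (III) and (IV), $N_\varepsilon$ is conditionally Poisson with mean at most $C_\varepsilon+\beta\log U$, where $U=\max(1,1/\Gamma_\theta)$ or $U=Z$. Since $\E U^r<\infty$ for $r<\theta$, the claim follows.
\end{proof}

For Theorem~\ref{t:weak} we need to know that non-negative harmonic functions for size-biased sampling without replacement are constant. The following form is enough.

\begin{lemma}\label{l:liou}
Let $\eta\in\M$ be deterministic, with set of atoms $\mathcal A$. Let $V$ be a $[0,\infty)$-valued function on the finite subsets of $\mathcal A$ such that $V(\emptyset)=1$ and
\begin{equation}\label{harm}
\sum_{y\in\mathcal A\setminus K}\eta(y)\,V(K\cup\{y\})=\eta(\X\setminus K)\,V(K)\qquad\text{for all finite }K\subseteq\mathcal A .
\end{equation}
Then $\eta$ is purely atomic, and $V(\{x\})=1$ for all $x\in\mathcal A$.
\end{lemma}

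\begin{proof}
By \eqref{harm} with $K=\emptyset$, it suffices to show that $V(\{x\})\le1$ for every $x\in\mathcal A$. Give each atom $y$ an exponential clock of rate $\eta(y)$, and give the diffuse part, if any, one clock whose rate is its mass. All clocks are independent. Let $\pi(K)$ be the probability that the clocks in $K$ ring before all the others. For $K\ni x$, let $\pi_x(K)$ be the same probability when the clock of $x$ is ignored.

Put $r_K:=\eta(\X\setminus K)$. Provided that $r_K>0$ whenever $|K|<n$, iterating \eqref{harm} gives
\begin{equation}\label{mean}
1=\sum_{|K|=n}\pi(K)V(K),\qquad V(\{x\})=\sum_{|K|=n,\ K\ni x}\pi_x(K)V(K).
\end{equation}
If $\eta$ consists of exactly $n$ atoms and has no diffuse part, both sums equal $V(\mathcal A)$, and we are done.

Otherwise $r_K>0$ for all finite $K$. For $x\in K$ and $|K|=n$,
\[
\pi_x(K)=\int_0^\infty\varphi(z)\diff z,\qquad\pi(K)=\int_0^\infty\big(1-e^{-\eta(x)z}\big)\varphi(z)\diff z,
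\]
where $\varphi(z):=r_Ke^{-r_Kz}\prod_{y\in K\setminus\{x\}}(1-e^{-\eta(y)z})$. With $M:=\eta\X$, the ratio
\[
\frac{\varphi(z)}{z^{n-1}e^{-Mz}}=r_K\,e^{\eta(x)z}\prod_{y\in K\setminus\{x\}}\frac{e^{\eta(y)z}-1}{z}
\]
is increasing in $z$. So the probability density proportional to $\varphi$ stochastically dominates the gamma law with shape $n$ and rate $M$. Hence
\[
\pi(K)\ge(1-c^n)\,\pi_x(K),\qquad c:=\frac{M}{M+\eta(x)}<1 .
\]
By \eqref{mean}, $(1-c^n)V(\{x\})\le1$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:weak}]
Let $\eta$ satisfy \eqref{M0}. Let $C$ and $C'$ be the measures on $\M\times\X$ defined by the left-hand and the right-hand side of \eqref{M}. By \eqref{M0} they have the same first marginal, which is $\sigma$-finite. The measure $C'$ is concentrated on $\{\eta(x)>0\}$.

We claim that $C'\ll C$. Let $B\subseteq\{\eta(x)>0\}$ be $C$-null. Then the set $B':=\{\eta:\int\one_B(\eta,x)\diff\eta(x)>0\}$ has probability zero, and $B\subseteq B'\times\X$. Hence $C'(B)=0$.

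Choose a finite density $w:=\diff C'/\diff C$ that vanishes when $\eta(x)=0$. Then Lemma~\ref{l:iter} applies. Moreover, equality of the first marginals gives
\begin{equation}\label{norm}
\sum_yw(\eta,y)\,\eta(y)=\eta\X\qquad\text{a.s.}
\end{equation}

By hypothesis the pair has some solution, so Lemma~\ref{l:sym} is available. It shows that the right-hand side of \eqref{Mn} is unchanged when the arguments $x_1,\dots,x_n$ of $F$ are permuted. The same is true of the $\sigma$-finite measure $F\mapsto\E\sum_\bx F(\eta,\bx)$. Therefore, almost surely, $w_n(\eta,\bx)$ is symmetric in $\bx$ for every $n$. We may thus define
\[
V(\{x_1,\dots,x_n\}):=w_n(\eta,\bx),\qquad V(\emptyset):=1 .
\]

Put $\eta_\bx:=D_{x_n}\cdots D_{x_1}\eta$, and apply \eqref{Mn} to the indicator that $\eta_\bx$ violates the equality in \eqref{norm}. The right-hand side vanishes. So, almost surely, $\eta_\bx$ satisfies this equality for every $\bx$ with $w_n(\eta,\bx)>0$. Now $\eta_\bx$ is a positive multiple of the restriction of $\eta$ to $\X\setminus\{x_1,\dots,x_n\}$, and
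\[
w_{n+1}(\eta,\bx,y)=w_n(\eta,\bx)\,w(\eta_\bx,y).
\]
Hence $V$ satisfies \eqref{harm} almost surely; if $V(K)=0$, both sides vanish. By Lemma~\ref{l:liou}, $\eta$ is a.s.\ purely atomic and $w=1$ at all its atoms. Thus $C'=C$.
\end{proof}

\begin{corollary}[A characterization of the Dirichlet--Ferguson measure]
Let $\eta$ solve \eqref{M} for some regular pair.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $a(t)<1$ for a single $t\in J$, then the pair and $\eta$ are of type {\rm(II)}.
\item If $\inf J=0$, $a(t)=1-t+o(t)$ as $t\to0$, and $\E[\eta\X]=1$, then $\eta$ is a Dirichlet--Ferguson process with intensity $\beta\sigma$ for some $\beta>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the other four families $a\ge1$, which proves (i). In (ii), part (i) applies, and the expansion of $a$ forces $\gamma=T=1$. Then $\E[\eta\X]=\beta/\theta$, so $\beta=\theta$.
\end{proof}

\section{Irregular identities}\label{s:ex}

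We do not classify pairs that fail to be regular. The following examples show that the list in Theorem~\ref{t:class} is then incomplete. Theorem~\ref{t:weak} applies to both.

\paragraph{Without full support}
Let $K$ be geometric, with $\Pp(K\ge k)=r^k$ for $k\ge0$ and some $r\in(0,1)$. Let $\xi$ be an independent completely random measure with L\'evy measure $\sum_{k\le0}\delta_{2^k}$. Given $K$, the L\'evy measure of $2^K\xi$ is $\sum_{k\le K}\delta_{2^k}$. By lack of memory, the argument of Step~5 shows that $2^K\xi$ solves \eqref{M} with
\[
a(t)=\max(1,t),\qquad\lambda=\sum_{k\in\mathbb Z}r^{\max(0,k)}\delta_{2^k}.
\]
The factor is that of (IV), but $\rho$ is not.

\paragraph{Without continuity}
Let $\theta>2$, and let $Z$ have the zeta law $\Pp(Z=k)=k^{-\theta}/\zeta(\theta)$, $k\geq1$. Let $\xi$ be an independent completely random measure with L\'evy measure $\sum_{k\ge1}\delta_{1/k^2}$. Given $Z$, the L\'evy measure of $Z^2\xi$ is the counting measure on the numbers $(m/n)^2$ with $m,n$ coprime and $m$ dividing $Z$. Since
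\[
\E\big[\one\{m\mid Z\}\,g(Z)\big]=m^{-\theta}\,\E\, g(mZ),
\]
the same argument shows that $Z^2\xi$ solves \eqref{M} with
\[
a\big((m/n)^2\big)=m^2,\qquad\lambda=\sum_{\gcd(m,n)=1}m^{-\theta}\,\delta_{(m/n)^2}.
\]
Here $\rho$ is locally finite and charges every non-empty open subinterval of $(0,\infty)$. The factor is the numerator of $t$, and it is unbounded on each such interval.

\end{document}
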